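# Approximating separable functions jointly rather than term by term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed zero-one models of a separable function are customarily assembled from one model per term. We ask how many integer variables this wastes. For a sum of $n$ concave piecewise linear terms with at most $k$ pieces each, and any prescribed absolute error, we give a formula for the least number of integer variables that is correct up to an additive $O(\log nk)$. The lower bound holds for all mixed-integer convex models, of any size and with general integer variables. The upper bound is attained by a mixed zero-one linear program of polynomial size. For such terms, modeling term by term loses at most constant factors in the number of variables and the error taken together. Without concavity this fails. We construct a function with fewer than $k$ pieces whose epigraph needs $\log k-O(1)$ zero-one variables, although the epigraph of a sum of $n\ge\log k$ copies needs only $O(\log\log k)$ per copy.

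## Introduction

To bring a separable function into a mixed-integer program, one replaces each term by a piecewise linear function and gives that term its own 0-1 variables. Padberg (1998) compared the classical ways of doing so. He called a model *locally ideal* if, in the absence of other constraints, its 0-1 variables are integral at all extreme points of the relaxation. Later work reduced the number of 0-1 variables for $k$ pieces to $\lceil\log k\rceil$; see Vielma and Nemhauser (2011) and Vielma, Ahmed and Nemhauser (2010). The number of pieces needed for a given accuracy is studied by Frenzen, Sasao and Butler (2010) and by Duguet, Ngueveu and Lamothe (2026). All our logarithms are to base 2.

Padberg's analysis begins by passing to a single term, and this step is our subject. It is not free. Suppose that $\sum_{j=1}^{23}\min(x_j,1-x_j)$ may be overestimated by at most 3 on the unit cube. A term without an integer variable contributes an error of $1/2$, so a term-by-term model needs 17 variables. Now let a binary word of length 23 select one of the two lines in each term. Every wrong letter costs at most 1, and every word is within three letters of one of the $2^{12}$ words of the Golay code. Thus 12 variables suffice.

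Let
$$\Phi(x)=\sum_{j=1}^n\phi_j(x_j),\qquad x\in[0,1]^n .$$
A *model* with $d$ integer variables is any convex set of points $(x,t,w,z)$ with $x\in[0,1]^n$, $t\in\mathbb R$ and $z\in\mathbb R^d$. It *represents* $(x,t)$ if it contains such a point with $z\in\mathbb Z^d$. It is a *zero-one* model if $0\le z\le 1$ throughout. We use two notions of error.

- The model has *error* $\varepsilon$ if all represented pairs satisfy $t\ge\Phi(x)$, and every $x$ is represented with some $t\le\Phi(x)+\varepsilon$. This is what minimization requires. Shifting $t$ gives the corresponding notion for relaxations.
- It has *two-sided error* $\varepsilon$ if every $x$ is represented and all represented pairs satisfy $|t-\Phi(x)|\le\varepsilon$.

A *term-by-term* model adds up models of the single terms in disjoint variables. Its error is the sum of their errors.

For a continuous concave $\phi$ and $\lambda\ge0$, let $\kappa_\phi(\lambda)$ be the infimum of $\sum_i w_i$ over all finite families of affine functions $f_i\ge\phi$ and weights $w_i\ge0$ with
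$$\sum_i w_i\,2^{-\lambda(f_i(x)-\phi(x))}\ge1\quad\text{for }0\le x\le1. \tag{1}$$
This is a fractional count of the pieces of $\phi$. It is nondecreasing in $\lambda$ and equals 1 at $\lambda=0$. Writing $\kappa_j$ for $\kappa_{\phi_j}$, put
$$R(\varepsilon)=\sup_{\lambda\ge0}\Big(\sum_{j=1}^n\log\kappa_j(\lambda)-\lambda\varepsilon\Big). \tag{2}$$

Our main result concerns arbitrary concave piecewise linear terms with at most $k$ pieces each. *The least number of integer variables in a model with error $\varepsilon>0$ lies between $R(\varepsilon)$ and $R(\varepsilon)+O(\log nk)$, and a zero-one linear model of polynomial size attains the upper bound* (Theorems 1 and 2). Section 3 gives a locally ideal model with a larger additive term. Section 4 compares these models with term-by-term ones. Section 5 constructs a nonconcave term for which joint modeling needs exponentially fewer variables per term.

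The closest earlier lower bound is the midpoint lemma of Lubin, Vielma and Zadik (2022), which examines two feasible points at a time. The bounds of Cevallos, Weltge and Zenklusen (2018) concern models of limited size. We extend the midpoint lemma to probability distributions, using the parity exchange of Eisenbrand and Shmonin (2006).

Formula (2) is a worst-case version of the dual formula for the rate-distortion function of Shannon (1959); see Berger (1971), and Banerjee et al. (2005) for tangent gaps as distortion measures. For 0-1 variables and identical terms, that theory suggests the leading term as $n\to\infty$. Covering by random linear codes is also classical; see Cohen et al. (1997). To our knowledge, what is new here is the lower bound for general integer variables, the logarithmic accuracy for arbitrary unequal terms with no loss in $\varepsilon$, the small models, and Theorems 5 and 6.

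## 1. A lower bound for all models

In Sections 1–3 we assume that $\varepsilon>0$, $k\ge2$ and $\phi_j=\min_{1\le\ell\le k}f_{j\ell}$. Here $f_{j\ell}(x)=a_{j\ell}x+c_{j\ell}$ are the pieces of $\phi_j$, extended to $[0,1]$, with repetitions allowed. We put $\Delta_{j\ell}=f_{j\ell}-\phi_j\ge0$ and $R=R(\varepsilon)$. For a *word* $u\in\{1,\dots,k\}^n$ let
$$F_u(x)=\sum_j f_{ju_j}(x_j),\qquad S_x(u)=F_u(x)-\Phi(x)=\sum_j\Delta_{ju_j}(x_j).$$

Only the pieces are needed in (1). Indeed, by the minimax theorem an affine $f\ge\phi_j$ dominates a convex combination $\sum_\ell\theta_\ell f_{j\ell}$, and then $2^{-\lambda f}\le\sum_\ell\theta_\ell2^{-\lambda f_{j\ell}}$. So the infimum is attained, $1\le\kappa_j\le k$, and $0\le R\le n\log k$.

Apply the minimax theorem again, to the normalized weights and the compact convex hull of the vectors $(2^{-\lambda\Delta_{j\ell}(x)})_\ell$. It gives a finitely supported distribution $\mu_j$ on $[0,1]$ with
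$$\mathbb E_{\mu_j}\,2^{-\lambda\Delta_{j\ell}}\le1/\kappa_j(\lambda)\quad\text{for all }\ell. \tag{3}$$

**Lemma 1.** *Let $\mu$ be a distribution on a finite set $X$, and let $z:X\to\mathbb Z^d$. Then $\mu$ is a convex combination of at most $2^d$ distributions $\nu$ with $\mathbb E_\nu z\in\mathbb Z^d$.*

*Proof.* Let $Y$ be the finite set $\mathbb Z^d\cap\operatorname{conv}z(X)$. Consider the nonnegative $X\times Y$ matrices $\gamma$ with
$$\sum_y\gamma(x,y)=\mu(x)\ \text{ for all }x,\qquad\sum_x\gamma(x,y)\,(z(x)-y)=0\ \text{ for all }y.$$
They form a polytope, which is nonempty because the mass of $x$ can be put in column $z(x)$. Choose $\gamma$ to minimize $\sum\gamma(x,y)\|y\|_2^2$.

Suppose that two nonzero columns $y\ne y'$ are congruent modulo 2. Remove from each a multiple of itself of small total mass $\delta$, and add both parts to column $(y+y')/2\in Y$. The constraints still hold, and the objective drops by $\delta\|y-y'\|_2^2/2$, a contradiction. Hence at most $2^d$ columns are nonzero. After normalization they are the required distributions. ∎

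**Theorem 1.** *Every model of $\Phi$ with error $\varepsilon$ has at least $R(\varepsilon)$ integer variables.*

*Proof.* Fix $\lambda$, and let $\mu$ be the product of the distributions in (3). For each $x$ in its support choose a point $(x,t(x),w(x),z(x))$ of the model with $z(x)\in\mathbb Z^d$ and $t(x)\le\Phi(x)+\varepsilon$.

One of the distributions $\nu$ of Lemma 1 has weight at least $2^{-d}$, so $\nu\le2^d\mu$. The $\nu$-average of the chosen points lies in the model and has integral $z$. Therefore $\bar x=\mathbb E_\nu x$ satisfies $\Phi(\bar x)\le\mathbb E_\nu\Phi+\varepsilon$.

Choose a word $u$ with $F_u(\bar x)=\Phi(\bar x)$. Since $F_u$ is affine, $\mathbb E_\nu S_x(u)\le\varepsilon$. By Jensen's inequality and (3),
$$2^{-\lambda\varepsilon}\le\mathbb E_\nu2^{-\lambda S_x(u)}\le2^d\,\mathbb E_\mu2^{-\lambda S_x(u)}\le\frac{2^d}{\prod_j\kappa_j(\lambda)} .$$
Take logarithms and the supremum over $\lambda$. ∎

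## 2. The first model

Let $G(x)=\{u:S_x(u)\le\varepsilon\}$. A set $C$ of words is a *cover* if it meets $G(x)$ for every $x\in[0,1]^n$. In that case $\Phi\le\min_{u\in C}F_u\le\Phi+\varepsilon$. We obtain covers by sampling from the following distributions.

**Lemma 2.** *There are $N=O(n^2\log k)$ product distributions on words such that, for every $x$, one of them gives $G(x)$ probability at least $p_0=2^{-R}/(4kN)$.*

*Proof.* Let $I=\lceil n\log k\rceil+1$ and $\lambda_i=i/\varepsilon$ for $0\le i\le I$. Let $q_j^i$ be the optimal weights for $\kappa_j(\lambda_i)$, divided by their sum.

We raise the *levels* of the terms from 0 to $I$, by one unit and one term at a time, in cyclic order. For $0\le h\le nI$ let $Q_h$ be the product of the $q_j^i$ at the levels reached after $h$ steps. For $h<nI$ let $j(h)$ be the term that is raised next. Let $Q_h'$ be $Q_h$ with the factor of $j(h)$ replaced by the uniform distribution. Our family is $Q_0,Q_0',\dots,Q'_{nI-1}$, so $N=nI+1$.

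Fix $x$. Let $p_j^i$ be the distribution proportional to $q_j^i(\ell)2^{-\lambda_i\Delta_{j\ell}(x_j)}$. By (1),
$$p_j^i(\ell)\le\kappa_j(\lambda_i)\,2^{-\lambda_i\Delta_{j\ell}(x_j)}\,q_j^i(\ell). \tag{4}$$
Draw one letter from each $p_j^i$, independently. Let $U_h$ be the word formed by the letters at the levels reached after $h$ steps. Then $U_0$ has law $Q_0$, and $U_h$ and $U_{h+1}$ differ at most in position $j(h)$.

After $h<nI$ steps all levels are $i$ or $i+1$, where $i=\lfloor h/n\rfloor$. For $u\notin G(x)$, (4) and (2) give
$$\Pr(U_h=u)\le2^{-\lambda_i\varepsilon}\prod_j\kappa_j(\lambda_{i+1})\,Q_h(u)\le2^{R+1}Q_h(u). \tag{5}$$
Also by (4), $\Pr(U_{nI}\notin G(x))\le k^n2^{-I}\le1/2$.

Let $E_h$ be the set of words outside $G(x)$ whose gaps in the positions other than $j(h)$ sum to at most $\varepsilon$. If $U_{nI}\in G(x)$, then either $U_0\in G(x)$, or $U_h\notin G(x)$ and $U_{h+1}\in G(x)$ for some $h$. In the latter case $U_h\in E_h$. Some letter in position $j(h)$ has gap zero, so $Q_h(E_h)\le kQ_h'(G(x))$. With (5) we get
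$$\frac12\le Q_0(G(x))+2^{R+1}k\sum_{h<nI}Q_h'(G(x)),$$
and the lemma follows. ∎

We also need a count. Take any $b$ of the terms. Their domain splits into at most $k^b$ boxes on which these terms are affine. On each box the $k^b$ functions $S_x(u)-a$ are affine in $(x,a)$. By the usual bound for hyperplane arrangements, there are at most $k^b(k^b+1)^{b+1}$ different sets $\{u:S_x(u)\le a\}$. We call them *level sets*, and fix an integer $T_b=O(b^2\log k)$ such that there are fewer than $2^{T_b}$ of them.

Model A is built from a Boolean circuit that maps $z\in\{0,1\}^d$ to the incidence vector $\eta$ of a word $u(z)$. Its constraints are $0\le z\le1$,
$$x_j=\sum_\ell x_{j\ell},\qquad0\le x_{j\ell}\le\eta_{j\ell},\qquad\sum_\ell\eta_{j\ell}=1, \tag{6}$$
$$t\ge\sum_{j,\ell}(a_{j\ell}x_{j\ell}+c_{j\ell}\eta_{j\ell}), \tag{7}$$
and the constraints of the gates. As in Yannakakis (1991), a negation is written $g=1-g'$. A conjunction is written $g\ge0$, $g\le g'$, $g\le g''$, $g\ge g'+g''-1$.

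Only $z$ is declared integer. A 0-1 vector $z$ forces all gate values, and (6), (7) then say that $t\ge F_{u(z)}(x)$. So Model A has error $\varepsilon$ whenever the words $u(z)$ form a cover.

**Theorem 2.** *The circuit can be chosen so that Model A has error $\varepsilon$, at most $R(\varepsilon)+O(\log nk)$ zero-one variables, and a number of variables and constraints polynomial in $n$ and $k$.*

*Proof.* Let $m=\lceil\log 2nk\rceil$. In each factor of each distribution of Lemma 2, multiply the probabilities by $1-1/(2n)$ and round them up to multiples of $2^{-m}$. The sum is still at most 1, and we assign the remainder arbitrarily. Every word keeps at least half of its probability. A letter can now be sampled by looking up $m$ random bits in a table of length $2^m=O(nk)$.

Let $s=\lceil\log(4/p_0)\rceil$, and take a uniformly random affine map $\mathbb F_2^s\to\mathbb F_2^{nm}$. Its $2^s$ values are uniform and pairwise independent. Fix $x$, and feed these values to the tables of the distribution that Lemma 2 provides for $x$. The number of values that give a word of $G(x)$ has mean at least 2 and variance at most its mean. By Chebyshev's inequality it is zero with probability at most $1/2$.

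Take $T_n$ such maps independently. There are fewer than $2^{T_n}$ sets $G(x)$, so for some choice of the maps the resulting words form a cover.

The circuit reads the number of a distribution, the number of a map and an argument in $\mathbb F_2^s$. It outputs the resulting word, or a fixed word if a number is out of range. Its size is polynomial, and it has $\lceil\log N\rceil+\lceil\log T_n\rceil+s=R+O(\log nk)$ inputs. ∎

In particular, for concave terms, general integer variables and nonlinear convex constraints together save at most $O(\log nk)$ variables.

The construction also gives two-sided models of arbitrary piecewise linear terms. Such a term with $k$ pieces can be written as $g_j-h_j$, where $g_j$ and $h_j$ are concave and affine on the same $k$ intervals.

**Corollary 1.** *Let $\phi_j=g_j-h_j$ as above, and let $R^*$ be (2) for the concave terms $g_j+h_j$. Then $\Phi$ has a zero-one linear model of polynomial size with two-sided error $\varepsilon$ and at most $R^*(2\varepsilon)+O(\log nk)$ zero-one variables. If all $h_j$ vanish, or all $g_j$ vanish, every model with two-sided error $\varepsilon$ has at least $R^*(2\varepsilon)$ integer variables.*

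*Proof.* Let $A=\sum g_j$ and $B=\sum h_j$. Let $A_u\ge A$ and $B_u\ge B$ be the sums of the pieces selected by $u$. Take Model A for $A+B$ with error $2\varepsilon$, and replace (7) by
$$A_u(x)-B(x)-\varepsilon\le t\le A(x)-B_u(x)+\varepsilon .$$
Here $A_u$ and $B_u$ are linear in the variables of (6). The concave functions $A$ and $B$ enter on the side that needs only $O(nk)$ linear constraints. The two inequalities imply $|t-\Phi(x)|\le\varepsilon$. They have a solution exactly when $(A_u+B_u)-(A+B)\le2\varepsilon$ at $x$, which holds for some word of the cover.

For the lower bound, add $\varepsilon$ to $t$ and apply Theorem 1, after changing signs if all $g_j$ vanish. ∎

## 3. The second model

Model A need not be locally ideal. Model B has this property. It divides the terms into $m=\lceil n/b\rceil$ blocks of at most $b$ terms each, and selects a word block by block along a path in a network.

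Let $\sigma=\lceil b\log k\rceil$ and $c=\lceil\log T_b\rceil$. For each distribution $Q$ of Lemma 2, each block and each $s\in\{0,\dots,\sigma\}$ we fix a list of $2^{s+c}$ words of that block.

- For $s=\sigma$ the list contains all words of the block.
- For $s<\sigma$ it meets every level set of the block that has $Q$-probability at least $2^{-s}$. Such a list exists, because independent samples miss a given set of this kind with probability at most $\exp(-2^c)<2^{-T_b}$.

A *selection* consists of a distribution $Q$ and, for each block, a number $s$ and an entry of the corresponding list. We write it as a bit string: $\lceil\log N\rceil$ bits for $Q$, and then for each block $\lceil\log(\sigma+1)\rceil$ bits for $s$ and $s+c$ bits for the entry. We admit the selections whose strings have length at most $d$, and pad the strings with zeros. Distinct selections have distinct strings.

Admitted selections are the source-sink paths of an acyclic network. Its nodes record $Q$, the number of blocks treated and the number of bits written. An arc $\alpha$ writes known bits in known positions, which defines a vector $\zeta_\alpha\in\{0,1\}^d$. If it treats the block of term $j$, it also specifies a piece $a_{j\alpha}x+c_{j\alpha}$. Model B requires $y$ to be a unit flow and
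$$z=\sum_\alpha y_\alpha\zeta_\alpha,\quad x_j=\sum_\alpha x_{j\alpha},\quad0\le x_{j\alpha}\le y_\alpha,\quad t\ge\sum_{j,\alpha}(a_{j\alpha}x_{j\alpha}+c_{j\alpha}y_\alpha),$$
where the pairs $(j,\alpha)$ are those in which $\alpha$ treats the block of $j$. The disaggregation of $x$ is that of Balas (1985).

**Theorem 3.** *For $1\le b\le n$ and a suitable*
$$d=R(\varepsilon)+O\Big(\log nk+\frac nb\log bk\Big),$$
*Model B has error $\varepsilon$ and is locally ideal. Its size is at most $k^b$ times a polynomial in $n$ and $k$.*

*Proof.* Given a point of the relaxation, decompose $y$ into paths and use the ratios $x_{j\alpha}/y_\alpha$ on each path. This writes the point as a convex combination of feasible points whose flows are paths. Hence the model is locally ideal. If $z$ is a 0-1 vector, all these paths have the string $z$, so they coincide. The model then says that $t\ge F_u(x)$ for the selected word $u$.

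It remains to show that the admitted words form a cover. Fix $x$ and a distribution $Q$ with $Q(G(x))\ge p_0$, and draw $u$ from $Q$. For a block $B$, let $p_B$ be the $Q$-probability of the words of $B$ whose gap at $x$ is at most that of $u$ on $B$. Put $s_B=\min\{\sigma,\lceil\log(1/p_B)\rceil\}$. The list numbered $s_B$ contains a word whose gap is at most that of $u$ on $B$.

We have $\Pr(p_B\le p)\le p$ for all $p\ge0$. So $\Pr(s_B=s)\le2^{1-s}$ and $\mathbb E\,2^{s_B}\le2\sigma+2$. The blocks are independent, and therefore some $u\in G(x)$ satisfies
$$\sum_Bs_B\le\log(1/p_0)+m\log(2\sigma+2).$$
Replace this $u$ on each block by the list entry just found. The new word is still in $G(x)$, and its string has length $R+O(\log nk+m\log bk)$.

Finally, the network has polynomially many nodes, and a node at which a block is treated has fewer than $2^{\sigma+c+1}$ outgoing arcs. ∎

For fixed $k$, the choice $b=\lceil\log n\rceil$ gives a locally ideal model of polynomial size that is within $o(n)$ variables of the optimum over all models.

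## 4. Comparison with term-by-term models

For $\phi(x)=\min(x,1-x)$, symmetry gives $\kappa_\phi(\lambda)=2/(1+2^{-\lambda})$. So for $n$ copies and $0<D\le1/2$, the least number of integer variables at error $nD$ is
$$n(1-H(D))+O(\log n),$$
where $H$ is the binary entropy. A term-by-term model needs at least $n(1-2D)$. To remove a small fraction $\delta$ of the error of the best convex model thus takes about $\delta^2n/(2\ln2)$ variables jointly, against $\delta n$ term by term.

Smooth terms behave as follows.

**Theorem 4.** *Let $\phi\in C^2[0,1]$ with $J=\int_0^1\sqrt{|\phi''|}>0$, and let all $\phi_j=\phi$. Let $\delta>0$, let $E>0$ be small enough, and put $r^*=\log\big(J/\sqrt{8\pi eE}\big)$.*

*(i) For all large $n$ there is a zero-one linear model with two-sided error $nE$ and at most $n(r^*+\delta)$ zero-one variables.*

*(ii) If $\phi$ is concave or convex, every model with two-sided error $nE$ has at least $n(r^*-\delta)$ integer variables.*

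*Proof.* Write $\phi=g-h$ with $g$ and $h$ concave and $C^2$, so that $\psi=g+h$ has $\psi''=-|\phi''|$. Put $\beta=\lambda\ln2$. We first show that, as $\lambda\to\infty$,
$$\kappa_\psi(\lambda)=(1+o(1))\,J\sqrt{\beta/2\pi}. \tag{8}$$
Extend $\psi$ to $\mathbb R$ with $\psi''$ continuous and constant on either side of $[0,1]$. The tangent at $v$ has gap $\Delta(x,v)=\int_v^x|\psi''(s)|(x-s)\,ds$ at $x$. Fix $\gamma>0$.

For the upper bound put $\omega=|\psi''|+\gamma$. If $\beta$ is large and $|x-v|\le\beta^{-1/4}$, then $\Delta(x,v)\le\omega(x)(x-v)^2/2$ and $\omega(v)=(1+o(1))\omega(x)$. Hence, uniformly for $x\in[0,1]$,
$$\int_{-\gamma}^{1+\gamma}\sqrt{\beta\omega(v)/2\pi}\;e^{-\beta\Delta(x,v)}\,dv\ge1-o(1).$$
A fine Riemann sum gives a family satisfying (1) whose weight is $(1+o(1))\sqrt{\beta/2\pi}\int_{-\gamma}^{1+\gamma}\sqrt\omega$.

For the lower bound let $W=\{x\in[0,1]:|\psi''(x)|\ge\gamma\}$. Every affine majorant of $\psi$ dominates, on $[0,1]$, the tangent at some $v\in[0,1]$. Let $x\in W$. If $|x-v|>\beta^{-1/4}$, then $\beta\Delta(x,v)\ge\gamma\sqrt\beta/4$ for large $\beta$. Otherwise $\psi''=(1+o(1))\psi''(v)$ between $v$ and $x$. So, uniformly in $v$,
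$$\int_W\sqrt{|\psi''(x)|}\;e^{-\beta\Delta(x,v)}\,dx\le(1+o(1))\sqrt{2\pi/\beta}.$$
Integrating (1) gives $\kappa_\psi(\lambda)\ge(1-o(1))\sqrt{\beta/2\pi}\int_W\sqrt{|\psi''|}$. Letting $\gamma\to0$ proves (8).

The function $\frac12\ln\beta-\beta D$ is largest at $\beta=1/(2D)$. Thus, as $D\to0$,
$$r(D):=\sup_\lambda\,(\log\kappa_\psi(\lambda)-\lambda D)=\log\big(J/\sqrt{4\pi eD}\big)+o(1). \tag{9}$$

Interpolate $g$ and $h$ on a common grid, each within $E^2/2$. The resulting $\hat\phi$ is within $E^2$ of $\phi$, and $\hat\psi\le\psi\le\hat\psi+E^2$. By shifting the majorants in (1) we see that $\kappa_{\hat\psi}$ and $\kappa_\psi$ differ by a factor of at most $2^{\lambda E^2}$.

Corollary 1 for $\hat\phi$, with two-sided error $n(E-E^2)$, gives a model with at most $n\,r(2E-3E^2)+O(\log nk)$ variables, where $k$ does not depend on $n$. In case (ii) take $h=0$ or $g=0$. A model with two-sided error $nE$ for $\phi$ has two-sided error $n(E+E^2)$ for $\hat\phi$. By Corollary 1 it has at least $n\,r(2E+3E^2)$ integer variables. Both claims now follow from (9). ∎

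For $\phi\in C^3$, the best piecewise linear approximation with two-sided error $E$ has $(1+o(1))J/(4\sqrt E)$ pieces (Frenzen, Sasao and Butler 2010). Against a logarithmic model of that approximation, the joint model saves, in the limit, at least $\log\sqrt{\pi e/2}\approx1.047$ variables per term. The constant comes from covering by balls instead of cubes, an effect known from the approximation of convex bodies; see Gruber (1993).

For concave terms the total advantage is nevertheless bounded.

**Theorem 5.** *Let the terms be concave and piecewise linear. If some model has $d\ge1$ integer variables and error $\varepsilon>0$, then some term-by-term zero-one linear model has at most $4d$ zero-one variables and error at most $10\varepsilon$.*

*Proof.* Put $\lambda=d/\varepsilon$ and $\tau=3/\lambda$. By Theorem 1, $\sum_j\log\kappa_j(\lambda)\le2d$. It therefore suffices to model a single term $\phi$ with at most $2\log\kappa$ variables and error at most $5(\log\kappa)/\lambda$, where $\kappa=\kappa_\phi(\lambda)$.

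The *deviation* of an interval is the largest excess of $\phi$ over its chord there. From left to right, divide $[0,1]$ into maximal intervals of deviation at most $\tau$, with endpoints $x_0<\dots<x_K$. Raising each chord by its deviation gives $K$ affine majorants. Their minimum is within $\tau$ of $\phi$ and is modeled with $\lceil\log K\rceil$ variables.

Suppose that $K\ge2$. The first $K-1$ intervals have deviation exactly $\tau$. For an affine $f\ge\phi$, the gap $f-\phi$ is convex and nonnegative. On each of these intervals its larger endpoint value exceeds its minimum by at least $\tau$. Start from an interval that contains a minimizer of the gap on $[x_0,x_{K-1}]$ and move outward. The gaps at $x_0,\dots,x_{K-1}$ are then at least $0,\tau,2\tau,\dots$ on one side and $\tau,2\tau,\dots$ on the other. Since $2^{-\lambda\tau}=1/8$, summing (1) over these points gives $K\le9\kappa/7$. It follows that $\lceil\log K\rceil\le2\log\kappa$ and $3\le5\log\kappa$, as required.

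If $K=1$, no variable is used, and the error is the deviation $\tau'\le\tau$ of $[0,1]$. Every affine majorant has gap at least $\tau'$ at 0 or at 1. Hence
$$\log\kappa\ge\log\frac{2}{1+2^{-\lambda\tau'}}\ge\frac{\lambda\tau'}5 .$$
The last inequality holds because the middle expression is concave in $\lambda\tau'\in[0,3]$ and the inequality is true at both ends. ∎

## 5. A third model, for a term that is not concave

Theorem 5 fails without concavity, even for error zero. Fix an integer $r\ge2$, and put $\tau=1/(24r)$ and $\rho=\tau/100$. In this section subscripts on $\varphi$ denote stages of a construction. Let $\varphi_0=0$ on $[0,1]$. For $l\ge1$ let $\varphi_l$ be continuous, with $\varphi_l(0)=0$ and
$$\varphi_l'(x)=\begin{cases}-8+\frac19\varphi'_{l-1}(x/\rho)&\text{on }(0,\rho),\\ 1&\text{on }(\rho,\rho+\tau),\\ -8&\text{on }(\rho+\tau,\frac12),\\ 8&\text{on }(\frac12,1-\rho),\\ 8+\frac19\varphi'_{l-1}((x-1+\rho)/\rho)&\text{on }(1-\rho,1).\end{cases}$$
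Thus $|\varphi_l'|\le9$. Up to an affine summand, each end interval carries a copy of $\varphi_{l-1}$ with its values scaled by $\rho/9$. The recursion divides $[0,1]$ into $2^{l+2}-3$ pieces.

Each piece of $\varphi_l$ gets a *color* in $\{0,\dots,3l\}$ and an *address* in $\{0,1\}^l$.

- The single piece of $\varphi_0$ has color 0.
- The three middle pieces of $\varphi_l$ have colors $3l-2$, $3l-1$, $3l$ and address zero.
- A piece of the left or right copy keeps its color, and its address is prefixed by 0 or 1, respectively.

Let every term be $\varphi=\varphi_r$, with pieces $a_\ell x+c_\ell$ on $[e_{\ell-1},e_\ell]$. Divide the terms into $\lceil n/r\rceil$ blocks of at most $r$ terms each. Model C consists of
$$x_j=\sum_\ell x_{j\ell},\quad e_{\ell-1}\eta_{j\ell}\le x_{j\ell}\le e_\ell\eta_{j\ell},\quad\eta\ge0,\quad\sum_\ell\eta_{j\ell}=1,\quad t\ge\sum_{j,\ell}(a_\ell x_{j\ell}+c_\ell\eta_{j\ell}),$$
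with $\eta$ continuous, and of two integrality requirements.

(a) For each $j$, the $\eta_j$-average of the binary expansions of the colors is a 0-1 vector.

(b) For each block, the sum over its terms of the $\eta_j$-averages of the addresses is integral. Each of its $r$ components is written in binary with $\lceil\log(r+1)\rceil$ zero-one variables.

Integrality of a few sums of variables is used in a different setting by Bader et al. (2018).

**Theorem 6.** *The function $\varphi$ has fewer than $2^{r+2}$ pieces, and the following hold.*

*(i) A zero-one model of $\varphi$ alone with error zero has at least $r$ zero-one variables. With general integer variables it has at least $r/\log(24r)$.*

*(ii) For $n\ge r$, Model C is a model of $\sum_{j=1}^n\varphi(x_j)$ with error zero and at most $3n\lceil\log(3r+1)\rceil$ zero-one variables.*

*Proof.* We first examine a chord of $\varphi_l$ from $x^L\in[0,\rho]$ to $x^R\in[1-\rho,1]$. Its horizontal length $\Lambda$ lies in $[0.99,1]$, and its rise is within $10\rho$ of $9\tau$. So its slope $s$ lies in $(0,\frac12)$. Its height above the graph at $x=x^L+\theta\Lambda$ is
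$$\Gamma^0=\int_{x^L}^x(s-\varphi_l')=\int_x^{x^R}(\varphi_l'-s).$$
To the left of $\frac12$ the first integrand is at least 7, except on $(\rho,\rho+\tau)$, where it lies in $(-1,-\frac12)$. To the right of $\frac12$ the second integrand is at least $6.5$. Hence
$$\Gamma^0\ge\max\{-\theta,\;6\theta-8\tau\}\ \text{ if }x\le\tfrac12,\qquad\Gamma^0\ge6(1-\theta)\ \text{ if }x>\tfrac12. \tag{10}$$
For $\theta=\tau$ we have $x\in[\rho,\rho+\tau]$, and
$$\Gamma^0\le9.5\rho-\tfrac12(\tau\Lambda-\rho)<0. \tag{11}$$

(i) Choose a point of the graph on each of the $2^r$ pieces of color 0, and an integer vector that represents it. Any two of these points lie in the two end intervals of one copy of some $\varphi_l$. By (11), their combination with weights $1-\tau$ on the left and $\tau$ on the right lies below the graph. If their integer vectors were congruent modulo $1/\tau=24r$, this combination would be represented. So the $2^r$ vectors are distinct modulo $24r$, which gives both bounds.

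(ii) The number of zero-one variables is $n\lceil\log(3r+1)\rceil+\lceil n/r\rceil r\lceil\log(r+1)\rceil$, which is within the stated bound. Unit vectors $\eta_j$ represent the whole epigraph. We must show that nothing below the graph is represented.

A *mixture* for $\varphi_l$ is a finitely supported random point $X$ together with a piece containing it, such that all pieces used have the same color. Its *gain* is $\Gamma=\mathbb E\varphi_l(X)-\varphi_l(\mathbb EX)$. We claim that any collection of at most $r$ mixtures satisfies
$$\sum_j\Gamma_j\ge-4\delta, \tag{12}$$
where $\delta$ is the distance, in the maximum norm, from the sum of their expected addresses to $\mathbb Z^l$.

This suffices. By (a), the points $x_{j\ell}/\eta_{j\ell}$ with probabilities $\eta_{j\ell}>0$ form a mixture with mean $x_j$. By (b), $\delta=0$ in each block. So $t\ge\sum_j\mathbb E\varphi(X_j)\ge\sum_j\varphi(x_j)$.

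We prove (12) by induction on $l$. The case $l=0$ is trivial. A mixture on a middle piece has gain zero and address zero, and we discard it. For each remaining mixture let $\theta$ be the probability of the right copy. Let $x^L$ and $x^R$ be the means, and $\Gamma^L$ and $\Gamma^R$ the gains, of its conditional mixtures on the two copies. If a copy has probability zero, we choose its conditional mixture arbitrarily. Then
$$\Gamma=\Gamma^0+(1-\theta)\Gamma^L+\theta\,\Gamma^R,\qquad|\Gamma^L|,|\Gamma^R|\le\rho .$$

If $\mathbb EX\le\frac12$, call the left conditional mixture *principal* and put $w=\theta$. Otherwise call the right one principal and put $w=1-\theta$. Let $W_L$ and $W_R$ be the sums of $w$ over the mixtures of the first and second kind, and let $W=W_L+W_R$. Note that $\sum_j\theta_j$ and $W_L-W_R$ differ by an integer.

If $W\le\frac12$, then $|W_L-W_R|\le\delta$, and (10) gives
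$$\sum_j\Gamma_j^0\ge6W_R-W_L\ge2.5W-3.5\delta .$$
If $W>\frac12$, then (10) gives $\sum_j\Gamma_j^0\ge6W-8r\tau=6W-\frac13$, so the same final bound holds.

Replacing $(1-\theta)\Gamma^L+\theta\Gamma^R$ by the gain of the principal mixture changes it by at most $2\rho w$. Passing to the principal mixture changes the last $l-1$ components of the expected address by at most $w$ each. By the induction hypothesis, the principal gains therefore sum to at least $-\frac\rho9\cdot4(\delta+W)$. Altogether,
$$\sum_j\Gamma_j\ge2.5W-3.5\delta-2\rho W-\tfrac49\rho(\delta+W)\ge-4\delta .$$
This proves (12). ∎

With $k=2^{r+2}$, a term-by-term exact model of this sum needs $n(\log k-2)$ zero-one variables, or $\Omega(n\log k/\log\log k)$ general integer variables. Model C needs $O(n\log\log k)$ zero-one variables. The constraints (b) ensure that whenever one term is underestimated, other terms of its block are overestimated by at least as much.

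Our results count variables and constraints, and we make no claim about the running time of a solver. We do not know whether a locally ideal model of polynomial size can attain the bound of Theorem 2, nor what replaces formula (2) for terms that are not concave.

## References

[1] Bader, J., R. Hildebrand, R. Weismantel and R. Zenklusen (2018). "Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix", *Mathematical Programming* 169, 565–584.

[2] Balas, E. (1985). "Disjunctive programming and a hierarchy of relaxations for discrete optimization problems", *SIAM Journal on Algebraic and Discrete Methods* 6, 466–486.

[3] Banerjee, A., S. Merugu, I.S. Dhillon and J. Ghosh (2005). "Clustering with Bregman divergences", *Journal of Machine Learning Research* 6, 1705–1749.

[4] Berger, T. (1971). *Rate Distortion Theory*, Prentice-Hall, Englewood Cliffs.

[5] Cevallos, A., S. Weltge and R. Zenklusen (2018). "Lifting linear extension complexity bounds to the mixed-integer setting", *Proceedings of SODA 2018*; arXiv:1712.02176.

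[6] Cohen, G., I. Honkala, S. Litsyn and A. Lobstein (1997). *Covering Codes*, North-Holland, Amsterdam.

[7] Duguet, A., S.U. Ngueveu and F. Lamothe (2026). "On the minimum number of linear pieces required to approximate nonlinear functions under an accuracy constraint", arXiv:2609.28794.

[8] Eisenbrand, F. and G. Shmonin (2006). "Carathéodory bounds for integer cones", *Operations Research Letters* 34, 564–568.

[9] Frenzen, C.L., T. Sasao and J.T. Butler (2010). "On the number of segments needed in a piecewise linear approximation", *Journal of Computational and Applied Mathematics* 234, 437–446.

[10] Gruber, P.M. (1993). "Asymptotic estimates for best and stepwise approximation of convex bodies I", *Forum Mathematicum* 5, 281–297.

[11] Lubin, M., J.P. Vielma and I. Zadik (2022). "Mixed-integer convex representability", *Mathematics of Operations Research* 47, 720–749.

[12] Padberg, M. (1998). "Approximating separable nonlinear functions via mixed zero-one programs", Report 476, IASI-CNR, Rome; *Operations Research Letters* 27 (2000), 1–5.

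[13] Shannon, C.E. (1959). "Coding theorems for a discrete source with a fidelity criterion", *IRE National Convention Record*, Part 4, 142–163.

[14] Vielma, J.P., S. Ahmed and G. Nemhauser (2010). "Mixed-integer models for nonseparable piecewise-linear optimization: unifying framework and extensions", *Operations Research* 58, 303–315.

[15] Vielma, J.P. and G. Nemhauser (2011). "Modeling disjunctive constraints with a logarithmic number of binary variables and constraints", *Mathematical Programming* 128, 49–72.

[16] Yannakakis, M. (1991). "Expressing combinatorial optimization problems by linear programs", *Journal of Computer and System Sciences* 43, 441–466.
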